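# Lithography Hotspots Are Not Local: Limits of Clip-Based Detection and the Complexity of Mask Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lithography hotspot detectors, whether based on pattern matching, deep learning or federated learning, judge the printability of a layout from small clips. Their errors are usually blamed on scarce or non-IID training data. In this paper, we ask whether the clips contain the answer at all. We work in the scalar Hopkins model with any conventional or annular source, any prescribed exposure latitude, and a sufficiently high dose. For every $R$, we construct two layouts with exactly the same clips of radius $R$. An ordinary binary mask prints the first, while every mask fails at a fraction $\Omega(1/R)$ of the probe points of the second. This fraction is optimal. Inspecting the whole chip does not remove the difficulty: for the same fixed optics, printability is NP-hard for finite layouts and undecidable for periodic arrays. On the other hand, we show that any layout whose clips are all printable can be printed with three exposures.

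## I. Introduction

Modern layouts are printed with features far smaller than the wavelength of light. Optical proximity correction (OPC) and inverse lithography compensate by searching for a mask whose image matches the design [1]. Where the search fails, the design has a hotspot and may pinch or bridge. Designers want to find such locations before paying for full-chip mask synthesis and simulation.

Lithography hotspot detection (LHD) therefore cuts the layout into clips and classifies each one, using a pattern library [2] or a neural network on spectral features [3]. Such detectors can generalize poorly to unseen patterns [4]. Lin *et al.* [5] trace this weakness to the limited and homogeneous data of each design house. They propose federated learning with local adaptation, so that the houses can build a general detector together. *This program presumes that printability is a property of the clips, so that enough data would reveal it.*

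The presumption is plausible, because the image at a point depends mainly on the nearby mask. However, a design-stage detector sees the target layout, for which the mask has yet to be chosen. Choices that succeed in neighboring clips need not fit together.

Long-range conflicts are known when the process has an explicit discrete choice. Alternating phase-shift masks have odd-cycle conflicts [6], and triple-patterning decomposition is NP-hard [7]. Both results concern graph coloring abstractions. Recently, Jeevanesan and Jung [8] proved that designing a binary phase mask to match a prescribed intensity pattern is NP-hard. To our knowledge, neither non-locality nor hardness has been proved for the basic process: one exposure of an ordinary binary mask through a fixed, partially coherent scanner. That process has no phase shifters and no colors, and its mask can be relaxed to a continuous gray level.

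In this work, we prove both. The contributions are as follows:

- We construct a printable layout and an unprintable layout with **identical clips** of any given radius $R$. The worst-case fraction of failures that clips cannot reveal is $\Theta(1/R)$.
- We prove that printability is **NP-hard**, with an arbitrarily large constant gap in exposure latitude. Under the Exponential Time Hypothesis, its complexity for a chip of width $W$ is $2^{\Theta(W)}$.
- We prove that printability of periodic arrays is **undecidable**, and that some periodic arrays need aperiodic masks.
- We show that printable clips do guarantee printability of the whole chip with **three exposures**.

The negative results are worst-case statements. They require a sufficiently high dose, and their layouts are artificial, with tight tolerances at sparse probe points. We report no experiments.

## II. Background

### A. Partially Coherent Imaging

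We use the scalar thin-mask model of Hopkins [9]. Lengths are scaled so that the pupil is the unit disk of frequencies. Its impulse response is
$$h(y)=(2\pi)^{-2}\int_{|f|\le1}e^{if\cdot y}\,df .$$
The source is a probability density $S$ on illumination directions $s\in\mathbb R^2$.

A *mask* is a measurable function $m:\mathbb R^2\to[-1,1]$. It is *gray* if its values lie in $[0,1]$ and *binary* if they lie in $\{0,1\}$. The amplitude and intensity at $x$ are
$$U_m(x)(s)=\int h(y)\,m(x-y)\,e^{-is\cdot y}\,dy,\qquad I_m(x)=\|U_m(x)\|^2. \tag{1}$$
The integral is an $L^2$ Fourier transform, and the norm is that of $L^2(S\,ds)$. The resist is exposed where $I_m$ exceeds a threshold $\tau$, which is inversely proportional to the dose.

For a plane wave $m(z)=e^{if\cdot z}$, formula (1) gives
$$U_m(x)(s)=e^{if\cdot x}\,\mathbf 1\{|f+s|\le1\}. \tag{2}$$
Suppose that $S$ is supported in $|s|\le\sigma<1$. Then frequencies below $\rho=1-\sigma$ pass for every source point, and frequencies above $1+\sigma$ never pass. We call $|f|\le\rho$ the *coherent band*.

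### B. Clip-Based Detection

Printing requirements are commonly checked at probe points on either side of a target edge [10]. We accordingly describe a *layout* by two disjoint subsets $(A,B)$ of a fixed lattice, the *probe grid*. Points of $A$ must be exposed and points of $B$ must remain unexposed.

The *$R$-clip* at a center $x$ is the part of the layout within distance $R$ of $x$, translated to the origin. The detectors of [2], [3], [5] all compute their labels from clips.

## III. Proposed Framework

### A. Overview

Table I lists the main symbols. Throughout, $1<\gamma<\Gamma$ are fixed. One may take $\gamma$ close to $1$ and $\Gamma$ very large.

**TABLE I: Main symbols.**

| Symbol | Definition |
|---|---|
| $\sigma$, $\rho=1-\sigma$ | Radii of the source and of the coherent band |
| $\tau$ | Resist threshold |
| $\gamma,\Gamma$ | Small and large exposure latitudes |
| $b$, $P=8\pi/b$ | Carrier frequency and lattice period |
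| $\delta$ | Offset of the bright probes |
| $D$ | Scale of the circuit relative to the lattice |

**Definition 1 (Latitude).** A mask *meets* a probe $x\in A$ with latitude $\gamma$ if $I_m(x)\ge\gamma\tau$. It meets $x\in B$ if $I_m(x)\le\tau/\gamma$. It *prints* a layout if it meets every probe.

**Definition 2 (Clean Layout).** A layout is *clean* if some binary mask prints it with latitude $\Gamma$.

**Definition 3 (Hot Layout).** A layout is *hot* if no mask, including gray and phase-shift masks, prints it with latitude $\gamma$.

**Problem Formulation 1 (Design-Stage LHD).** Given a layout that is either clean or hot, decide which it is.

A detector may answer arbitrarily on all other layouts. We nevertheless encode Boolean constraints in this problem, using three operations:

- **Dark lattice.** Requiring darkness on a lattice forces the image to be the square of a single real band-limited function.
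- **Wires and circuits.** Dark probes spaced near the Nyquist limit carry the sign of a derivative of this function over any distance.
- **Mask construction.** Frequencies that the lens blocks allow a nonnegative mask to produce both signs.

### B. Dark Lattice

Let $e_1,e_2,e_3$ be unit vectors with $e_1+e_2+e_3=0$. For $b\in[\rho/2,\rho)$, put $P=8\pi/b$ and $\Lambda=P(\mathbb Ze_1+\mathbb Ze_2)$. The lines through $\Lambda$ in the three directions are the *grid lines*. The dark probes are taken from
$$B_\infty=\{\lambda+(k\pi/b)e_i:\ \lambda\in\Lambda,\ k\in\mathbb Z,\ i=1,2,3\}.$$

Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ near the coherent band and vanishes for $|f|\ge1$. For a mask $m$, define
$$u_m=\varphi*m,\qquad g_m=\nabla u_m .$$
Then $|g_m|\le C_0:=\|\nabla\varphi\|_1$. Information will be stored in the signs of $g_m(\lambda)\cdot e_i$.

### C. Wires and Circuits

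Let $D$ be a positive integer. A *wire* is a closed segment of positive length, parallel to some $e_i$, with endpoints in $D\Lambda$.

**Definition 4 (Circuit).** A *circuit* is a finite or doubly periodic set of wires in which collinear wires are disjoint. A point where exactly two wires meet may carry the label $=$ or $\ne$. A *solution* assigns a sign to each wire so that:

1. two wires meeting at a labeled point have equal or opposite signs, as the label prescribes;
2. three wires meeting at a point do not all have the same sign.

Unlabeled crossings of two wires impose nothing. Algorithm 1 turns a circuit into a layout.

> **Algorithm 1: Layout generation**, with parameters $\delta,n_0,r_0$.
>
> 1. For a periodic circuit, let $B=B_\infty$. For a finite circuit, let $B$ be the part of $B_\infty$ in a disk containing the $r_0$-neighborhood of the wires.
> 2. For each wire of direction $e_i$ and each $\lambda\in\Lambda$ on it, add $\lambda+\delta e_i$ to $A$.
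> 3. Consider each labeled point $\lambda$, where wires of directions $e_i,e_j$ meet with $i<j$. Put $e'=e_j$ for the label $=$, and $e'=-e_j$ for the label $\ne$. Add to $A$ the points $\lambda+\delta\big((1-\tfrac{k}{n_0})e_i+\tfrac{k}{n_0}e'\big)$ for $k=0,\dots,n_0$.

We will make $\pi/(b\delta)$ an integer of at least $2$. Then $A$ and $B$ are disjoint subsets of the probe grid $(\delta/n_0)(\mathbb Ze_1+\mathbb Ze_2)$.

### D. Mask Construction

For $g\in\mathbb R^2$, put $a_i=g\cdot e_i$ and
$$Z_g(x)=\sum_i a_i\sin(b\,e_i\cdot x)-\frac13\sum_{i<j}(a_i-a_j)\sin\frac{b\,(e_i-e_j)\cdot x}{3}.$$
This function is linear in $g$ and $\Lambda$-periodic. Its frequencies have modulus at most $b$, and $|Z_g|\le5|g|$.

We have $\sum_i a_i=0$, and $e_i\cdot e_j=-1/2$ for $i\ne j$. At $x=te_j$, the first sum therefore equals $a_j\sin bt+a_j\sin(bt/2)$, and the remaining term equals $-a_j\sin(bt/2)$. Hence
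$$Z_g(\lambda+te_j)=(g\cdot e_j)\sin bt\qquad(\lambda\in\Lambda). \tag{3}$$
In particular, $Z_g=0$ on $B_\infty$ and $\nabla Z_g(\lambda)=bg$.

Next, let $\nu_i$ be a unit normal to $e_i$, and put $t_i(x)=2\pi\,\nu_i\cdot x/(\sqrt3P)$. The grid lines of direction $e_i$ are the set $\{t_i\in\pi\mathbb Z\}$. With $K=\lceil14/\rho\rceil$, define
$$u_0=\prod_i\sin^2t_i,\qquad v_0=\sum_i\cos^8(Kt_i)-\frac{105}{128}.$$
The frequencies of $u_0$ have modulus at most $\sqrt3\,b/2<\rho$. Since $\cos^8$ has mean $35/128$, those of $v_0$ have modulus at least $Kb/(2\sqrt3)>2$.

The function $u_0$ is positive off the grid lines, and $v_0\ge23/128$ on them. By periodicity and compactness, there are $\alpha\in(0,1/3]$ and $c_0>0$ such that
$$c_0\le m_0:=\tfrac14(u_0+\alpha v_0)\le\tfrac12 .$$
Changing $b$ only rescales these functions, so *$\alpha$ and $c_0$ depend only on $\rho$*.

Put $\eta=c_0/10$. For $|g|\le2$, the function $m_0+\eta Z_g$ is a gray mask. By (2), its amplitude is
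$$U_{m_0+\eta Z_g}(x)=\tfrac14u_0(x)+\eta Z_g(x) \tag{4}$$
for almost every source point. The mask is nonnegative, yet its amplitude vanishes on $B_\infty$ and has the freely chosen gradient $\eta bg$ on $\Lambda$.

## IV. Locality and Complexity Analysis

We make the following assumption on the illumination.

**Assumption 1.** There are $0\le\sigma_0<\sigma<1$ such that the density $S$ is bounded, vanishes for $|s|>\sigma$, and is positive almost everywhere on $\Omega=\{\sigma_0<|s|<\sigma\}$.

This covers conventional and annular sources with arbitrary intensity profiles. Below, $C$ denotes constants that depend only on $S$. All proofs are in the Appendix.

**Lemma 1 (Regularity).** *Suppose Assumption 1 holds.*

*(a) The map $x\mapsto U_m(x)$ and its first two derivatives are bounded by $C$, uniformly over masks.*

*(b) If $R\ge1$ and $|m(z)-m'(z)|\le M\min\{1,|z-x|/R\}$ for all $z$, then $\|U_m(x)-U_{m'}(x)\|\le CMR^{-1/2}$.*

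*(c) If masks $m_n$ converge weak-$*$ to $m$, then $U_{m_n}(x)\to U_m(x)$ and $\nabla U_{m_n}(x)\to\nabla U_m(x)$ in norm, for every $x$.*

*(d) Given a lattice and $\zeta>0$, there is a refinement of the lattice with the following property. For every gray mask $m$, some binary mask $m'$ that is constant on its cells satisfies $\sup_x\|U_m(x)-U_{m'}(x)\|\le\zeta$.*

**Lemma 2 (Darkness forces coherence).** *Suppose Assumption 1 holds and $I_m=0$ on a lattice. Then $u_m$ has spectrum in the coherent band. For every $x$, we have $U_m(x)(s)=u_m(x)$ for almost every $|s|<\sigma$.*

It is classical that masks confined to the coherent band are imaged coherently. Lemma 2 shows that a layout can *force* every admissible mask to behave in this way.

**Lemma 3 (Propagation).** *Suppose Assumption 1 holds. For every $b\in[\rho/2,\rho)$ and $\omega>0$, there are $r_0\ge1$ and $\tau_1>0$ with the following property. Let $\lambda\in\Lambda$, and let $I_m\le\tau_1$ at all points of $B_\infty$ within distance $r_0$ of $\lambda$. Then*
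$$\|\partial_eU_m(\lambda)-g_m(\lambda)\cdot e\|\le\omega\qquad(|e|\le1), \tag{5}$$
$$\big|\big(g_m(\lambda+Pe_i)-g_m(\lambda)\big)\cdot e_i\big|\le C_1(\rho-b)+\omega\qquad(i=1,2,3), \tag{6}$$
*where $C_1=8\pi^2C_0/\rho$.*

**Lemma 4 (Reduction).** *Suppose Assumption 1 holds. There is $\tau_0=\tau_0(S,\gamma,\Gamma)>0$ such that, for every $\tau\in(0,\tau_0]$, one can choose $b,\delta,n_0,r_0,D$ so that the following hold for every circuit.*

*(a) If the circuit has a solution, its layout is clean.*

*(b) Suppose that a mask $m$ meets, with latitude $\gamma$, all probes within distance $r_0$ of the wires. Then the sign of $g_m(\lambda)\cdot e_i$ is constant over the points $\lambda\in\Lambda$ of each wire of direction $e_i$, and these signs form a solution.*

**Assumption 2.** The threshold satisfies $\tau\le\tau_0$, and the probe grid is the one given by Lemma 4.

From now on, $S,\gamma,\Gamma,\tau$ are fixed, and constants in asymptotic notation may depend on them.

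**Theorem 1 (Hotspots are not local).** *Suppose Assumptions 1–2 hold. For every $R\ge1$, there are two layouts, each with diameter $O(R)$ and $O(R^2)$ probes, such that:*

1. *their multisets of $R$-clips, over all centers in the probe grid, are identical;*
2. *the first is clean;*
3. *on the second, every mask fails to meet at least $R$ probes with latitude $\gamma$.*

**Remark 1.** Any detector that labels clips raises the same number of alarms on both layouts. It must either raise a false alarm on a clean layout or pass a layout with an $\Omega(1/R)$ fraction of unavoidable failures. This holds for all features, models and training sets. One design house may own both layouts, so local adaptation does not help either.

**Remark 2.** Theorem 1 also constrains the training labels. If an OPC tool prints every clean layout with latitude $\gamma$, then the locations where it fails are not a function of the $R$-clips, for any $R$. In contrast, Lemma 1(b) shows that checking a *finished mask* is a local task.

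**Theorem 2 (Complexity of printability).** *Suppose Assumptions 1–2 hold.*

*(a) Distinguishing clean from hot finite layouts is NP-hard.*

*(b) For layouts of diameter $W$, the problem is solvable in time $2^{O(W)}$. Under the Exponential Time Hypothesis, it is not solvable in time $2^{o(W)}$.*

*(c) No algorithm distinguishes clean from hot doubly periodic layouts, given the periods and one cell.*

*(d) Some clean doubly periodic layout is not printed with latitude $\gamma$ by any mask that is invariant under a finite-index sublattice of its periods.*

**Remark 3.** The optical system is fixed and is not part of the input. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, part (a) also rules out whole-chip networks of polynomial size and precision, however they are trained. Part (d) shows that correcting one block of an array and repeating it can fail for every block size.

The last theorem shows what clips do certify. It holds for every threshold and every probe grid. Put $\Delta=\gamma^{-1/2}-\Gamma^{-1/2}$.

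**Theorem 3 (What clips certify).** *Suppose Assumption 1 holds. There is $r\le1+C/(\tau\Delta^2)$ such that the following hold whenever $R\ge r$ and every $R$-clip of a layout is clean.*

*(a) If the layout is finite, one binary mask meets all but a fraction $4r/R$ of its probes with latitude $\gamma$.*

*(b) There are three binary masks whose summed intensities meet every probe with latitude $\gamma$.*

**Remark 4.** Every clip of the second layout in Theorem 1 is also a clip of the first, and is therefore clean. Theorems 1 and 3(a) thus give matching bounds of $\Theta(1/R)$. Whether a clip is clean depends only on the clip and the process. It is therefore a consistent target for design houses that share a process to learn jointly, as proposed in [5]. Theorem 3 states what such a detector would guarantee.

## V. Conclusion

We have shown that, at high dose, single-exposure printability is not determined by clips of any size, is NP-hard for finite layouts, and is undecidable for periodic ones. Clips do control all but a $\Theta(1/R)$ fraction of the probes, and they suffice completely when three exposures are available.

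Our threshold $\tau_0$ comes from a compactness argument, and we do not claim that it reaches production values. It remains open whether the negative results hold at every threshold, or for sources with separated poles and no background light. We also do not know whether two exposures suffice in Theorem 3(b).

## Appendix

### A. Proof of Lemma 1

We have $h(y)=J_1(|y|)/(2\pi|y|)$, so $h$ and each of its derivatives are $O((1+|y|)^{-3/2})$. For $k\in L^2$ and bounded $m$, Plancherel's theorem gives
$$\Big\|\int k(y)m(x-y)e^{-is\cdot y}dy\Big\|\le2\pi\|S\|_\infty^{1/2}\,\|k(\cdot)\,m(x-\cdot)\|_{L^2(\mathbb R^2)}. \tag{7}$$

(a) Write $U_m(x)(s)=e^{-is\cdot x}\int h(x-z)m(z)e^{is\cdot z}dz$. Each derivative falls on $h$ or on the first exponential. Since $|s|\le1$, the claim follows from (7).

(b) Apply (7) to $m-m'$, and use
$$\int(1+|y|)^{-3}\min\{1,|y|^2/R^2\}\,dy\le C/R .$$

(c) Let $k$ be $h$ or a first derivative of $h$. By (7), the region $|y|>R$ contributes at most $CR^{-1/2}$, uniformly over masks. The integral over $|y|\le R$ converges for each $s$ and is uniformly bounded, so it converges in $L^2(S\,ds)$. Now let $R\to\infty$.

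(d) Divide each lattice cell into $n^2$ blocks, and each block into $n^2$ pixels. In each block, open enough pixels to match the mean of $m$ to within $n^{-2}$. The function $h(y)e^{-is\cdot y}$ is bounded and Lipschitz, uniformly for $|s|\le1$. Its integral against $(m-m')(x-y)$ over $|y|\le R$ is therefore $O_R(1/n)$, uniformly in $x$, $s$ and $m$. The region $|y|>R$ contributes at most $CR^{-1/2}$. Choose $R$ first and then $n$. ∎

### B. Proof of Lemma 2

For $\psi\in C_c^\infty(\mathbb R^2)$, formula (1) gives
$$\int\psi(s)U_m(x)(s)\,ds=(k_\psi*m)(x),\qquad \widehat{k_\psi}(f)=\int\psi(s)\mathbf 1\{|f+s|\le1\}\,ds, \tag{8}$$
where $k_\psi=h\widehat\psi$ is a Schwartz function. Let $\Lambda$ be the dark lattice and $\Lambda^*$ its dual, normalized so that $n\cdot\lambda\in2\pi\mathbb Z$.

If $\psi$ is supported in $\Omega$, then $v=k_\psi*m$ vanishes on $\Lambda$. The function $v$ is bounded and smooth, with compact spectrum. Multiplying it by the Dirac comb of $\Lambda$ and applying Poisson summation gives
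$$\sum_{n\in\Lambda^*}\widehat v(\cdot+n)=0 \tag{9}$$
in the sense of distributions.

We claim that $\widehat m$ vanishes on the open annulus $\rho<|f|<1+\sigma$. Fix $f_0$ in this annulus. On the circle $|s+f_0|=1$, the modulus $|s|$ takes values both below and above $\sigma$. The circle therefore meets $\Omega$ in at least an arc.

Only finitely many of the other circles $|s+f_0+n|=1$, with $n\in\Lambda^*\setminus\{0\}$, come near $\Omega$. Each meets the first circle in at most two points. Hence there are a point $s_0$ on the arc and a radius $\varepsilon>0$ such that the disk of radius $2\varepsilon$ about $s_0$ lies in $\Omega$ and misses all the other circles.

Choose $\psi$ supported within distance $\varepsilon$ of $s_0$, with $\int\psi=0$ and $\widehat{k_\psi}(f_0)\ne0$. This is possible by giving $\psi$ opposite signs on the two sides of the first circle.

If $n\ne0$ and $|f-f_0|<\varepsilon$, the indicator $\mathbf 1\{|f+n+s|\le1\}$ is constant on the support of $\psi$. Thus $\widehat{k_\psi}(f+n)=0$. Near $f_0$, equation (9) reduces to $\widehat{k_\psi}\,\widehat m=0$. Since $\widehat{k_\psi}$ is smooth and nonzero there, the claim follows. In particular, $u_m$ has spectrum in the coherent band.

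Finally, let $\psi$ be any test function supported in $|s|<\sigma$. Then $\widehat{k_\psi}$ equals $\int\psi$ near the coherent band and vanishes near $\{|f|\ge1+\sigma\}$. So $\widehat{k_\psi}-(\int\psi)\widehat\varphi$ is supported in the open annulus, and $k_\psi*m=(\int\psi)u_m$. By (8), $U_m(x)(s)=u_m(x)$ for almost every $|s|<\sigma$. ∎

### C. Proof of Lemma 3

By translation, we may take $\lambda=0$. First suppose that $I_m=0$ on all of $B_\infty$. By Lemma 2, the left side of (5) is zero, and $u_m=0$ on $B_\infty$.

Put $F(t)=u_m(te_i)$. This function is bounded and has spectrum in $[-\rho,\rho]$. It thus extends to an entire function with $|F(z)|\le\|F\|_\infty e^{\rho|\operatorname{Im}z|}$. Since it vanishes on $(\pi/b)\mathbb Z$, the quotient $w(z)=F(z)/\sin bz$ is entire.

For $|\operatorname{Im}z|\ge1$, we have $|w(z)|=O(e^{(\rho-b)|\operatorname{Im}z|})$. In the remaining strip, $w$ is bounded, by the maximum principle on rectangles with vertical sides at $\operatorname{Re}z=(k+\frac12)\pi/b$. Hence $w$ has exponential type at most $\rho-b$.

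If a real number $t$ is at distance $d$ from $(\pi/b)\mathbb Z$, then $|F(t)|\le C_0d$ and $|\sin bt|\ge2bd/\pi$. So $\sup_{\mathbb R}|w|\le\pi C_0/(2b)$.

Bernstein's inequality [11] states that an entire function of exponential type at most $\beta$, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|w'|\le\beta\sup_{\mathbb R}|w|$. Since $bP=8\pi$ and $P\le16\pi/\rho$, we obtain
$$|F'(P)-F'(0)|=b\,|w(P)-w(0)|\le\tfrac{\pi}{2}C_0P(\rho-b)\le C_1(\rho-b).$$
Thus (5) and (6) hold with $\omega=0$ for masks that are exactly dark on $B_\infty$.

Now suppose that the lemma fails for some $\omega>0$. Then there are masks $m_n$ that violate (5) or (6), with $I_{m_n}\le1/n$ on the points of $B_\infty$ within distance $n$ of the origin. Pass to a weak-$*$ convergent subsequence. By Lemma 1(c), its limit is exactly dark on $B_\infty$. The left sides of (5) and (6) also converge, by Lemma 1(c) and because $\nabla\varphi\in L^1$. This contradicts the exact case. ∎

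### D. Proof of Lemma 4

*Parameters.* Recall that $\eta$ does not depend on $b$. Put
$$c=\frac{\eta\rho}{2},\qquad \omega=\frac{(\gamma^{1/2}-\gamma^{-1/2})\,c}{16\sqrt\Gamma},\qquad n_0=\lceil C_0/\omega\rceil .$$
Choose $b\in[\rho/2,\rho)$ with $C_1(\rho-b)\le\omega$, and take $r_0,\tau_1$ from Lemma 3. For sufficiently small $\tau\le\tau_1$, choose $\delta\le1$ such that
$$2\sqrt{\Gamma\tau}\le c\delta\le4\sqrt{\Gamma\tau} \tag{10}$$
and $\pi/(b\delta)$ is an integer of at least $2$. We take $\tau_0$ small enough that $C\delta\le\min\{\omega,c/4\}$ for the constants $C$ appearing below. The integer $D$ is chosen last.

*Part (b).* Each probe in $A$ has the form $\lambda+\delta e$, where $|e|\le1$ and $\lambda\in B$ lies on a wire. Since $m$ meets both probes, (10) gives
$$\|U_m(\lambda+\delta e)\|-\|U_m(\lambda)\|\ge(\gamma^{1/2}-\gamma^{-1/2})\sqrt\tau\ge4\omega\delta .$$
By Taylor's theorem and Lemma 1(a), $\|\partial_eU_m(\lambda)\|\ge4\omega-C\delta\ge3\omega$. Lemma 3 applies at $\lambda$, and (5) yields
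$$|g_m(\lambda)\cdot e|\ge2\omega. \tag{11}$$

Two numbers satisfying (11) have the same sign if they differ by at most $2\omega$. We check the three requirements in turn.

- Along a wire of direction $e_i$, consecutive values of $g_m(\lambda)\cdot e_i$ differ by at most $2\omega$, by (6). The sign is therefore constant.
- At a labeled point, consecutive vectors $e$ in Step 3 of Algorithm 1 are at most $2/n_0$ apart. The corresponding values of $g_m(\lambda)\cdot e$ differ by at most $2C_0/n_0\le2\omega$. Hence $g_m(\lambda)\cdot e_i$ and $g_m(\lambda)\cdot e'$ have the same sign, as the label requires.
- Where three wires meet, the three nonzero numbers $g_m(\lambda)\cdot e_i$ sum to zero. Their signs cannot all agree.

*Part (a).* Fix a solution. At each $p\in D\Lambda$, choose a vector $G(p)$ as follows.

- If no wire passes through $p$, take $G(p)=0$.
- If one wire passes, with direction $e_i$, take $G(p)=\pm e_i$ according to its sign.
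- If two wires pass, make $G(p)\cdot e_i$ and $G(p)\cdot e_j$ equal to their signs.
- If three wires pass, and $e_k$ is the direction with the minority sign, take $G(p)=\pm2e_k$ with that sign.

In all cases $|G(p)|\le2$. For each wire through $p$, of direction $e_i$, the number $G(p)\cdot e_i$ has the sign of the wire and modulus at least $1$. At a labeled point, $G(p)\cdot e$ is constantly $1$ or constantly $-1$ as $e$ runs along the segment from $e_i$ to $e'$.

Extend $G$ linearly over the equilateral triangles of $D\Lambda$. The extension is bounded by $2$ and is $C/D$-Lipschitz. Along a wire, it interpolates values of $G\cdot e_i$ that have the same sign. Therefore
$$|G(\lambda)\cdot e|\ge1\quad\text{for every probe }\lambda+\delta e\in A. \tag{12}$$

Define the gray mask $m(z)=m_0(z)+\eta Z_{G(z)}(z)$. For a fixed $x$, compare it with the periodic mask $m_0+\eta Z_{G(x)}$. By Lemma 1(b) and (4),
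$$\big\|U_m(x)-\tfrac14u_0(x)-\eta Z_{G(x)}(x)\big\|\le CD^{-1/2}.$$

If $x\in B$, both $u_0(x)$ and $Z_{G(x)}(x)$ vanish. If $x=\lambda+\delta e\in A$, then $|u_0(x)|\le C\delta^2$. In that case (3) and $|G(x)-G(\lambda)|\le C\delta$ also give
$$|Z_{G(x)}(x)-b\delta\,G(\lambda)\cdot e|\le C\delta^2 .$$

Replace $m$ by a binary mask $m'$, using Lemma 1(d) with error $\zeta$. By (12) and $\eta b\ge c$,
$$\sqrt{I_{m'}}\le CD^{-1/2}+\zeta\ \text{ on }B,\qquad \sqrt{I_{m'}}\ge\tfrac34c\delta-CD^{-1/2}-\zeta\ \text{ on }A .$$
Choose $D$ and $\zeta$ so that $CD^{-1/2}+\zeta\le\min\{\sqrt{\tau/\Gamma},\,c\delta/4\}$. These choices do not depend on the circuit. By (10), $m'$ prints the layout with latitude $\Gamma$. ∎

### E. Proof of Theorem 1

The obstruction is an odd cycle, as in phase assignment [6]. Use coordinates in the basis $DPe_1,DPe_2$. A *loop* consists of the four sides of a square $[-a,a]^2$ in these coordinates, with all corners labeled. It has a solution exactly when the number of labels $\ne$ is even.

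Take a family of $\lceil R\rceil$ nested loops with the following properties: distinct loops are more than $2r_0$ apart, and every lower-left corner is more than $2R+2$ from every upper-right corner. A family of diameter $O(R)$ suffices.

Take a second family by translating the first by a vector $v\in D\Lambda$ of length $O(R)$, so that the two families are more than $2R+2+2r_0$ apart. Let $B$ be the part of $B_\infty$ in a disk of radius $O(R)$ that contains the $(2R+2+r_0)$-neighborhood of both families.

Label all upper-left and lower-right corners $=$. Label the other corners of every loop as follows.

| | Family 1, upper right | Family 1, lower left | Family 2, upper right | Family 2, lower left |
|---|---|---|---|---|
| First layout | $\ne$ | $\ne$ | $=$ | $=$ |
| Second layout | $\ne$ | $=$ | $=$ | $\ne$ |

In the first layout every loop has a solution, so the layout is clean by Lemma 4(a). In the second layout no loop has a solution. Applying Lemma 4(b) to each loop shows that every mask misses a probe within distance $r_0$ of it. These neighborhoods are disjoint, so at least $R$ probes are missed.

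It remains to compare the clips. Let $T$ be the set of centers within distance $R+1$ of a lower-left corner of Family 1. A clip centered in $T$ or $T+v$ sees only one family, no probe of an upper-right corner, and no boundary of the disk.

For $x\in T$, the clip of either layout at $x$ therefore equals the clip of the other layout at $x+v$. At all centers outside $T\cup(T+v)$, the two layouts have the same clip. Exchanging $T$ with $T+v$ gives the required bijection. ∎

### F. Proof of Theorem 2

*Part (a).* Not-All-Equal 3-SAT asks for an assignment under which the three literals of each clause are not all equal. It is NP-complete [12]. We draw an instance as a circuit, in the coordinates of Appendix E.

Variable $i\ge1$ is a horizontal wire at height $i+2$, spanning the drawing. For clause $j$, draw three vertical wires in columns $10j-2$, $10j$ and $10j+2$. They start on the wires of the three variables and descend to heights $0$, $0$ and $2$, respectively. Label each starting point $=$ for a positive literal and $\ne$ for a negative one.

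Add a horizontal wire from $(10j-2,0)$ to $(10j,0)$, and a diagonal wire from $(10j+2,2)$ to $(10j,0)$. The diagonal is parallel to $e_3$. Label the points $(10j-2,0)$ and $(10j+2,2)$ with $=$.

Three wires now meet at $(10j,0)$, carrying the three literals. There are no other triple points, and the remaining crossings are unlabeled. The circuit has a solution exactly when the instance does. By Lemma 4, its layout is clean in that case and hot otherwise. The diameter is linear in the number of variables plus clauses, and the integer coordinates of the probes are computable in polynomial time.

*Part (b).* The Exponential Time Hypothesis implies that 3-SAT cannot be solved in time $2^{o(n)}$, where $n$ counts variables and clauses [13]. We use the standard linear-size reduction to Not-All-Equal 3-SAT. Introduce one reference variable $x_0$, and replace each clause $x\vee y\vee z$ by
$$\mathrm{NAE}(x,y,w)\wedge\mathrm{NAE}(\neg w,z,x_0), \tag{13}$$
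with a new variable $w$. After complementing a solution if necessary, $x_0$ is false. Then (13) can be satisfied exactly when the clause holds. Together with part (a), this proves the lower bound.

For the upper bound, note that $\sqrt\Gamma-\sqrt\gamma\ge\Delta$. An amplitude error of at most $\Delta\sqrt\tau$ therefore reduces latitude $\Gamma$ to no less than $\gamma$.

Use Lemma 1(d) to choose pixels refining the probe grid, with error $\Delta\sqrt\tau/2$. Use Lemma 1(b) to choose a radius outside which changes to a binary mask alter the amplitude by at most $\Delta\sqrt\tau/2$. Call a pixel pattern covering this radius around a probe *acceptable* if every binary extension meets the probe with latitude $\gamma$. The acceptable patterns form a fixed finite table.

A clean layout has a pixel assignment that is acceptable at every probe, and a hot layout has none. This is a constraint problem of constant range on an $O(W)\times O(W)$ array. Dynamic programming over the rows solves it in time $2^{O(W)}$.

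*Parts (c) and (d).* Berger [14] proved that it is undecidable whether a finite set of Wang tiles can tile $\mathbb Z^2$. He also proved that some sets tile the plane but admit no doubly periodic tiling. Encoding such problems as periodic satisfiability is standard; see [15].

Introduce one variable for each tile at each site. Clauses require exactly one tile per site and forbid mismatched neighbors. Split long clauses using auxiliary variables, and apply (13) with one reference variable per site. Require neighboring reference variables to be equal. Replace each variable borrowed from an adjacent site by a local copy, required to equal the original.

Draw the formula of one site as in part (a), and extend its variable wires to the right of all clauses. Repeat the drawing with a sufficiently large period $L$ in both directions.

Realize each equality between adjacent sites by a chain of horizontal and vertical wires, with the label $=$ at its ends and corners. Make each wire shorter than $L$. Give it a row or column, modulo $L$, that is used by nothing else and avoids the diagonal wires. Five wires per chain suffice. All new crossings are unlabeled, and no new triple points or collinear overlaps arise.

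The resulting periodic circuit has a solution exactly when the tiles can tile the plane. Lemma 4 now gives (c).

For (d), start from a tile set that tiles the plane but has no doubly periodic tiling. Its layout is clean. Suppose that a mask invariant under a finite-index sublattice printed it with latitude $\gamma$. The solution in Lemma 4(b) would be invariant under that sublattice, and would give a doubly periodic tiling. This is a contradiction. ∎

### G. Proof of Theorem 3

*Part (a).* We use the shifting argument of Hochbaum and Maass [16]. Tile the plane by squares of side $R$, with a uniformly random offset. On each square $Q$, use a binary mask $m_Q$ that prints, with latitude $\Gamma$, the $R$-clip centered at the center of $Q$.

At a probe in $Q$ that is at least $r$ from the boundary of $Q$, Lemma 1(b) shows that the amplitude differs from that of $m_Q$ by at most $Cr^{-1/2}$. For the stated choice of $r$, this is at most $\Delta\sqrt\tau$, so the probe is met with latitude $\gamma$. Each probe lies within $r$ of a boundary with probability at most $4r/R$. Some offset therefore has the required property.

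*Part (b).* We use a quadratic partition of unity, as in IMS localization [17]. Tile the plane by squares of side $R$ whose lower-left corners are $R(k+l/2,\,l)$, for $k,l\in\mathbb Z$. Color each square by $k+2l \bmod 3$. Distinct squares of the same color are at least $R/2$ apart. Define
$$\beta_Q(x)=\max\{0,\,1-8\operatorname{dist}(x,Q)/R\},\qquad \chi_Q=\beta_Q\Big(\sum_{Q'}\beta_{Q'}^2\Big)^{-1/2}.$$
Then $\sum_Q\chi_Q^2=1$. Each $\chi_Q$ is $C/R$-Lipschitz and is supported within distance $R$ of the center of $Q$.

With $m_Q$ as in part (a), put
$$m^{(j)}=\sum_{Q\text{ of color }j}\chi_Qm_Q .$$
The summands have disjoint supports, so $m^{(j)}$ is a gray mask.

Fix a probe $x$, and let $Q_j$ be a nearest square of color $j$. The supports belonging to the other squares of that color are at least $R/8$ from $x$. Hence
$$|m^{(j)}(z)-\chi_{Q_j}(x)\,m_{Q_j}(z)|\le C\min\{1,|z-x|/R\}.$$
Lemma 1(b) and the triangle inequality now give
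$$\left|\Big(\sum_jI_{m^{(j)}}(x)\Big)^{1/2}-\Big(\sum_Q\chi_Q(x)^2I_{m_Q}(x)\Big)^{1/2}\right|\le CR^{-1/2}.$$

The second sum is a convex combination of intensities that all meet $x$ with latitude $\Gamma$. With a suitable constant in the definition of $r$, the error is at most $\Delta\sqrt\tau/2$. Finally, Lemma 1(d) makes the three masks binary with a further total error of at most $\Delta\sqrt\tau/2$. Their summed intensities meet every probe with latitude $\gamma$. ∎
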